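# LATTICE SIZE AND SPURIOUS LOCAL MAXIMA OF THE BETHE FUNCTIONAL NEAR THE CRITICAL COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bethe functional of the zero-field Ising model on the $n\times n$ torus when $\varepsilon=3\tanh J-1$ is small and positive. Siudem and Świątek constructed non-constant stationary points on large tori and asked whether stable ones persist as $\varepsilon\to0$. We determine the order of the lattice size at which they first occur. As $\varepsilon\to0$, there is no non-constant local maximum of any shape for $n\le(\pi^2-o(1))/\varepsilon$, although non-constant stationary points exist from $n\sim\pi\sqrt{2/\varepsilon}$ on. For points constant on diagonals the bound improves to $(2\pi^2-o(1))/\varepsilon$. Conversely, for small $\varepsilon$ and every $n\ge C/\varepsilon$ there is a strict diagonal local maximum with means of both signs. The constant $C$ is not explicit. No numerical computation is used.

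*Key words and phrases.* Bethe approximation, Ising model, belief propagation, pinning, splitting of separatrices.

## 1. Introduction

Belief propagation approximates the marginals of a graphical model, and its fixed points are the stationary points of the Bethe functional [21]. The stable fixed points are local maxima [9, 19]. A local maximum which is not global is therefore a potential trap for the algorithm, and one would like to know which models have none.

We consider the Ising model with coupling $J>0$ and no external field on $T_n=(\mathbb Z/n\mathbb Z)^2$, $n\ge3$. For a pseudo-marginal $b=((b_i),(b_{ij}))$ the Bethe functional is
$$H(b)=\sum_{\{i,j\}}\big(J\langle\sigma_i\sigma_j\rangle^{b_{ij}}+S(b_{ij})\big)-3\sum_iS(b_i),$$
where $S$ is the entropy and the first sum runs over edges. A stationary point is determined by its means $m_i=\langle\sigma_i\rangle^{b_i}$. It is called *diagonal* if the mean at $(x_1,x_2)$ depends only on $x_1+x_2$.

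**1.1. The aim of this paper.** Put $J_c=\frac12\ln2$ and $\varepsilon=3\tanh J-1$, so that $\varepsilon>0$ exactly when $J>J_c$. For $J\le J_c$ the stationary point is unique. For $J>J_c$ there are three constant ones, with means $0$ and $\pm\mu$.

Siudem and Świątek [16] proved that for every $J>J_c$ there are also non-constant diagonal stationary points on suitably large tori. For $J=0.5$ they found numerically a saddle on $T_{16}$ and a local maximum on $T_{100}$. They asked whether such local maxima exist for $J$ arbitrarily close to $J_c$. We show how far $J$ and $n$ can be lowered together.

**1.2. Critical coupling and the size of the lattice.** Non-constant stationary points appear where the linearization at $m=0$ predicts. We record this elementary fact for comparison.

**Proposition 1.** *Fix $\delta\in(0,1)$ and let $\varepsilon>0$ be sufficiently small. Then $T_n$ has no non-constant stationary point if $n\le(1-\delta)\pi\sqrt{2/\varepsilon}$, and has one if $n\ge(1+\delta)\pi\sqrt{2/\varepsilon}$. For diagonal points the same holds with $2\pi/\sqrt\varepsilon$ in place of $\pi\sqrt{2/\varepsilon}$.*

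**1.3. Stability.** Our main result is that stability requires a side of the order of the square of this length.

**Theorem 1.1.** *For every $\delta>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and*
$$n\le\frac{\pi^2-\delta}{\varepsilon},$$
*then the Hessian of $H$ has a positive eigenvalue at every non-constant stationary point on $T_n$. In particular, the only local maxima are the two global ones, $m\equiv\pm\mu$. At non-constant diagonal stationary points the Hessian has a positive eigenvalue for all $n\le(2\pi^2-\delta)/\varepsilon$.*

The order $1/\varepsilon$ cannot be improved.

**Theorem 1.2.** *There are $C,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and every $n\ge C/\varepsilon$, the functional $H$ on $T_n$ has a strict local maximum which is diagonal and has means of both signs.*

**1.4. Consequences, earlier work and open questions.** The question of [16] has a positive answer, and the smallest torus with a spurious local maximum has side of order $(J-J_c)^{-1}$ as $J\downarrow J_c$.

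Since $\varepsilon\sim\frac83(J-J_c)$, the results can also be read for a fixed large $n$. Non-constant stationary points appear at $J-J_c\sim3\pi^2/(4n^2)$, and none is a local maximum before $J-J_c=(3\pi^2/8-o(1))/n$. The value $J=0.5$ is not covered by our theorems, but there $2\pi/\sqrt\varepsilon\approx10$ and $2\pi^2/\varepsilon\approx51$, which is consistent with both examples of [16].

The mechanism is a competition between two exponentially small effects. A wall between the phases $\pm\mu$ has width of order $\varepsilon^{-1/2}$, and the lattice pins it with strength at most about $e^{-\pi^2/\sqrt\varepsilon}$. On a torus a second wall lies within distance $n/2$ and attracts it with strength about $e^{-n\sqrt\varepsilon}$ or more.

We know of no earlier bound of this kind for the Bethe functional. Criteria for uniqueness or convexity cannot apply when $J>J_c$. Koehler [11] showed that ferromagnetic belief propagation reaches the global optimum from a fully polarized start, and Watanabe [18] proved that the set of stationary points is always finite. Neither result decides whether other local maxima exist.

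Theorem 1.1 is a lattice counterpart of the instability theorems of Casten–Holland [3] and Matano [14]. For weakly coupled bistable lattices those theorems fail because of pinning [10]. For the one-dimensional discrete Allen–Cahn equation, Cicalese, Melillo and Solombrino [5] recently proved that wide walls move when their distance is at most a logarithmic multiple of their width. They leave open macroscopic distances, which is the regime met here.

Several ideas in the proofs come from elsewhere.

- Exponential upper bounds from complex time are classical for planar maps [6]. Section 3 obtains one for a two-dimensional lattice solution of unknown shape.
- Passing to a limit equation at a complex singularity, as in Section 4, is Lazutkin's method [7].
- Appendix B is modelled on Ushiki's theorem that entire planar diffeomorphisms have no saddle connections [17]. Our recursion is two-valued, so that theorem does not apply. We use instead the invariance of the unit disc familiar from Lee–Yang theory [13].

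We expect the constants $\pi^2$ and $2\pi^2$ to be sharp, but do not prove it. That would require a lower bound on the first Fourier harmonic of the splitting, whereas we only show that the limiting splitting is not identically zero.

**1.5. Plan of the paper.** Section 2 writes the functional in terms of the means and proves Proposition 1. Sections 3 and 4 prove Theorems 1.1 and 1.2, independently of each other. Two complex-analytic arguments needed in Section 4 are placed in the appendices.

## 2. The Bethe functional in terms of the means

We write $h=\sqrt\varepsilon$, and $o(1)$ refers to $h\to0$. Positive constants $C,c$ are independent of $h$ and $n$. Functions on $T_n$ are regarded as periodic functions on $\mathbb Z^2$, with the supremum norm $\|\cdot\|$. We put $\Delta u_i=\sum_{j\sim i}(u_j-u_i)$, and $\nabla u$ denotes increments along edges. To treat both cases together, let $\nu=1$ in the general case and $\nu=1/\sqrt2$ in the diagonal case.

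**2.1. The criterion of stationarity.** For fixed means, $H$ is strictly concave in the pairwise components. It is maximized by $b_{ij}\propto\exp(J\sigma_i\sigma_j+x_{ij}\sigma_i+x_{ji}\sigma_j)$ for suitable fields $x_{ij}$ [20, 16]. Let $-E(m)/2$ be the maximal value. Stationary points of $H$ correspond to those of $E$, and (strict) local maxima to (strict) local minima. By Legendre duality,
$$G_i:=\partial E/\partial m_i=2\sum_{j\sim i}x_{ij}-6\operatorname{artanh}m_i .$$

Put $f(x)=\operatorname{artanh}(\tanh J\tanh x)$, and let $q_{ij}=f(x_{ji})$ be the message into $i$. The two means of $b_{ij}$ are
$$m_i=\tanh(x_{ij}+q_{ij}),\qquad m_j=m_i\coth2J-\frac{\sinh(x_{ij}-q_{ij})}{\sinh2J\,\cosh(x_{ij}+q_{ij})}.$$
Hence $q_{ij}=q(m_i,m_j)$ and
$$G_i=2\operatorname{artanh}m_i-2\sum_{j\sim i}q(m_i,m_j),\qquad 2q(m,m')=\operatorname{artanh}m-\operatorname{arsinh}\frac{m\cosh2J-m'\sinh2J}{\sqrt{1-m^2}}.\tag{1}$$
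In particular, $G_i$ is strictly decreasing in each neighbouring mean. Since $|q|<J$, the minimum of $E$ is attained in the interior. Moreover, $E$ is a sum over edges of a function of $(m_i,m_j)$ which, for $J$ near $J_c$, is holomorphic and bounded in a fixed bidisc about $0$.

For the constant $m=\tanh\xi$ with $\xi>0$, the value $G=4\operatorname{arsinh}(e^{-2J}\sinh\xi)-2\xi$ has the sign of $2\cosh(\xi/2)-e^{2J}$. Thus $G<0$ on constants in $(0,\mu)$ and $G>0$ on constants in $(\mu,1)$. As $e^{2J}=2+\frac32h^2+O(h^4)$, we get $\mu^2=6h^2+O(h^4)$.

**Lemma 2.1.** *Every stationary point satisfies $\|m\|\le\mu$. A non-constant one takes both signs.*

*Proof.* At a site where $m$ is largest, replacing $m$ by the constant $m_i$ does not increase $G_i$. Hence $m_i\le\mu$. If $m\ge0$ is non-constant, choose a site where $m$ is smallest and has a larger neighbour. The same replacement gives $G>0$ at a constant in $[0,\mu]$, which is impossible. Now apply both statements to $-m$. ∎

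**2.2. Expansion near the critical coupling.** Let $s=\sinh2J=\frac34+O(h^2)$. Expanding (1) gives
$$G_i(m)=-s\Delta m_i-\big(\tfrac32h^2+O(h^4)\big)m_i+N_i(m).\tag{2}$$
Here $N_i$ is an odd holomorphic function of five means which vanishes to third order at $0$, and $N_i(t,\dots,t)=(\frac14+O(h^2))t^3+O(t^5)$.

We use two standard estimates on $\mathbb Z^2$. One is the Harnack inequality for harmonic functions. The other is
$$|\nabla u(x)|\le C\big(\ell^{-1}\sup|u|+\ell\sup|\Delta u|\big),\tag{3}$$
with suprema over the ball of radius $\ell\ge2$ about $x$. It follows from the difference estimates for harmonic functions and for the potential kernel; see [12, Chapters 4 and 6].

By (2), and (3) with $\ell=1/h$, every stationary point satisfies
$$\|m\|\le\mu,\qquad\|\nabla m\|\le Ch\mu.\tag{4}$$
At any $m$ satisfying (4), the Hessian $L=DG(m)$ has the form
$$(L\phi)_i=-s\Delta\phi_i+\sum_{j=i\text{ or }j\sim i}r_{ij}\phi_j,\qquad r_{ij}=O(h^2),\qquad\sum_jr_{ij}=sh^2\Big(\frac{6m_i^2}{\mu^2}-2+o(1)\Big).\tag{5}$$
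Put $Q(\phi)=\langle L\phi,\phi\rangle$, and $k_{ij}=-L_{ij}=s+O(h^2)$ for neighbours. Expanding the squares shows that for every positive $\psi$,
$$Q(\phi)=\sum_{\{i,j\}}k_{ij}\psi_i\psi_j\Big(\frac{\phi_i}{\psi_i}-\frac{\phi_j}{\psi_j}\Big)^2+\sum_i\frac{(L\psi)_i}{\psi_i}\phi_i^2.\tag{6}$$
This holds on $T_n$, and also on $\mathbb Z^2$ for finitely supported $\phi$.

**2.3. Proof of Proposition 1.** The least non-zero eigenvalue of $-\Delta$, on all functions or on diagonal ones respectively, is $4\nu^{-2}\sin^2(\pi/n)$. The stated thresholds are where it is asymptotic to $2h^2$.

Let $m$ be stationary, let $e$ be a unit lattice vector, and put $\phi=m(\cdot+e)-m$. Then $\phi$ has zero sum. Integrate the Hessian along the segment from $m$ to $m+\phi$, using (5) and (6) with $\psi=1$:
$$0=\langle G(m+\phi)-G(m),\phi\rangle\ge(s-o(1))\sum|\nabla\phi|^2-(2s+o(1))h^2\sum\phi^2 .$$
Below the threshold this forces $\phi=0$.

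Above the threshold, minimize $E$ over odd functions of $x_1$, respectively of $x_1+x_2$, with $\|m\|\le\mu$. The first sine mode shows that the minimizer is not $0$. Since $G(m)$ has the symmetries of $m$, we have $G_i=0$ wherever $|m_i|<\mu$. Where $m_i=\mu$, minimality gives $G_i\le0$ and monotonicity gives $G_i\ge0$. The case $m_i=-\mu$ is symmetric. ∎

## 3. Absence of spurious maxima

Suppose that Theorem 1.1 fails. Then along a sequence $h\to0$ there are non-constant stationary points $m$ on $T_n$, diagonal in the diagonal case, with
$$Q\ge0,\qquad\limsup nh^2<\pi^2/\nu^2.\tag{7}$$
All statements in this section concern sufficiently late terms of this sequence.

By the Perron–Frobenius theorem, the least eigenvalue $\lambda\ge0$ of $L$ is simple and has a positive eigenvector $\psi$. If $m$ is diagonal, so is $\psi$. By (6), $Q\ge0$ also holds for finitely supported functions on $\mathbb Z^2$.

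**3.1. Local limits.** For any sites $x_h$, the bounds (4) give a subsequence along which $m(x_h+X/h)/\mu$, suitably interpolated, converges locally uniformly on $\mathbb R^2$. We call the limit $U(X)$ a *local limit*. By (2) and (5),
$$\Delta U=2(U^3-U),\qquad\int|\nabla\xi|^2+(6U^2-2)\xi^2\ge0\quad\text{for }\xi\in C_c^\infty(\mathbb R^2).$$
We rely on two known results.

**Fact 1** ([1, 8]). *Let $V$ be smooth and bounded on $\mathbb R^2$, with $-\Delta+V\ge0$ on $C_c^\infty$. Then $\Delta\Psi=V\Psi$ has a positive solution, and every bounded solution is a constant multiple of every positive solution.*

**Fact 2** ([2]). *Every positive solution of $\Delta\Psi=4\Psi$ on $\mathbb R^2$ is an integral of the functions $e^{2\gamma\cdot X}$, $|\gamma|=1$, against a positive measure. In particular $|\nabla\log\Psi|\le2$.*

Apply Fact 1 to the partial derivatives of $U$. It shows that $U$ is constant or a strictly monotone function of one linear coordinate. The constant $0$ violates the stability inequality. Therefore
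$$U\equiv\pm1\qquad\text{or}\qquad U=\tanh(\gamma\cdot X+X_0),\quad|\gamma|=1,\quad|\gamma_1|,|\gamma_2|\le\nu.\tag{8}$$

By Lemma 2.1, some local limit vanishes at the origin, and it must be of the second kind. So $m$ takes values above $\mu/2$ and below $-\mu/2$. After interchanging the coordinates if necessary, $m$ oscillates by at least $\mu/2$ along some row.

**3.2. Complex translations.** Fix $\rho\in(0,\pi/(2\nu))$ and let $e_1=(1,0)$. The key step is to interpolate the lattice translates of $m$ holomorphically.

**Proposition 2.** *There are a constant $K$ and a holomorphic family $m^z\in\mathbb C^{T_n}$, $|\operatorname{Im}z|<\rho/h$, real for real $z$, such that*
$$m^0=m,\qquad m^{z+1}=m^z(\cdot+e_1),\qquad\|m^z\|\le K\mu .$$

*Proof.* Let $K_0=\sup\{|\tanh\zeta|:|\operatorname{Im}\zeta|\le\nu\rho\}\ge1$ and $K=K_0+2$. Put
$$\mathcal R=(h^2-\Delta)^{-1},\qquad\mathcal N(w)=(h^2-\Delta)w-G(w)/s,$$
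so that $m=\mathcal R\mathcal N(m)$. By (2), $\mathcal N(0)=0$ and $\mathcal N$ has Lipschitz constant $O(h^2)$ on the complex ball $\|w\|\le K\mu$. The maximum principle and (3) give $\|\nabla\mathcal Rw\|\le Ch^{-1}\|w\|$.

For $r>0$ let $p(x)=Z^{-1}\exp(-h^2(x_1^2+x_2^2)/r^2)$, normalized to have sum $1$ over $\mathbb Z^2$. Define
$$S^zw(x)=\sum_{x'\in\mathbb Z^2}p(x+ze_1-x')\,w(x').$$
For $h<r$ the first absolute moment of $p$ is at most $Cr/h$, so $\|(1-S^0)\mathcal R\|\le Crh^{-2}$. Fix $r$, independently of $h$, so small that $(1-S^0)\mathcal R\mathcal N$ has Lipschitz constant at most $1/K$ on the ball.

We claim that $\|S^zm\|\le(K_0+1)\mu$ throughout the strip. Otherwise the bound fails at some $x_h,z_h$. Since $S^{z+1}m=(S^zm)(\cdot+e_1)$, we may assume that $|\operatorname{Re}z_h|\le1$ and $hz_h\to iY$ with $|Y|\le\rho$. Let $U$ be a local limit at $x_h$. Dominated convergence, followed by a shift of contour, gives
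$$\frac{S^{z_h}m(x_h)}\mu\to\frac1{\pi r^2}\int e^{-((X_1-iY)^2+X_2^2)/r^2}U(X)\,dX=\frac1{\pi r^2}\int e^{-|X|^2/r^2}U(X_1+iY,X_2)\,dX .$$
By (8) the limit has modulus at most $K_0$. This proves the claim.

Consequently
$$w\mapsto S^zm+(1-S^0)\mathcal R\mathcal N(w)$$
is a contraction of the ball, depending holomorphically on $z$. Let $m^z$ be its fixed point. For $z=0$ the point $m$ is fixed, so $m^0=m$. Reality and the translation property also follow from uniqueness. ∎

**Lemma 3.1.** *The vector $\phi=\partial_zm^z|_{z=0}$ satisfies $Q(\phi)\le Cn^2e^{-2\pi\rho/h}$. Some row contains sites $x^+,x^-$ with $\pm\phi(x^\pm)\ge\mu/(3n)$.*

*Proof.* The function $E(m^z)$ is holomorphic, $1$-periodic and bounded by $Cn^2$ in the strip. Its $k$-th Fourier coefficient is therefore at most $Cn^2e^{-2\pi|k|\rho/h}$. Since $G(m)=0$, its second derivative at $0$ is $Q(\phi)$. This gives the first claim.

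On the row found in Section 3.1, one increment of $m$ is at least $\mu/(2n)$ and another is at most $-\mu/(2n)$. Cauchy's estimate for $\partial_z^3m^z$ gives
$$m(x+e_1)-m(x)=\tfrac12\big(\phi(x)+\phi(x+e_1)\big)+O(h^3\mu).$$
By (7), $h^3=o(1/n)$, and the second claim follows. ∎

In particular, $0\le\lambda\le Q(\phi)/\phi(x^+)^2=o(h^2)$.

**3.3. Growth of the lowest eigenvector.**

**Lemma 3.2.** *For every $\delta>0$ we have $\psi(x+\ell e_1)\le Ce^{(2\nu+\delta)h|\ell|}\psi(x)$ for all $x$ and all $\ell\in\mathbb Z$.*

*Proof.* Since $L\psi\ge0$, the values of $\psi$ at neighbouring sites are comparable. Then (5) and $\lambda=o(h^2)$ give $|\Delta\psi|\le Ch^2\psi$.

Let $\Gamma_\ell$ be the largest ratio of two values of $\psi$ at graph distance at most $\ell$. On the ball of radius $4\ell$ about $x$, the harmonic function with the boundary values of $\psi$ differs from $\psi$ by at most $Ch^2\ell^2\Gamma_\ell^4\psi(x)$. The Harnack inequality yields $\Gamma_\ell\le C_0(1+h^2\ell^2\Gamma_\ell^4)$. As $\Gamma_{\ell+1}\le\Gamma_1\Gamma_\ell$, induction gives $\Gamma_\ell\le2C_0$ for $\ell\le c/h$.

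Together with (3), this shows that $\psi(x_h+X/h)/\psi(x_h)$ has locally uniformly convergent subsequences for any choice of $x_h$. Each limit $\Psi$ is a positive solution of $\Delta\Psi=(6U^2-2)\Psi$ for a local limit $U$.

If $U\equiv\pm1$, Fact 2 gives $|\nabla\log\Psi|\le2$. Otherwise Fact 1 makes $\Psi$ a multiple of $\cosh^{-2}(\gamma\cdot X+X_0)$, which obeys the same bound. In the diagonal case $\Psi$ depends only on $X_1+X_2$. So in both cases $|\partial_1\log\Psi|\le2\nu$.

By compactness, the asserted inequality holds with $C=1$ for $\ell=\pm\lfloor1/h\rfloor$, uniformly in $x$. Concatenate such steps and use the bound on $\Gamma_\ell$ for the remainder. ∎

**3.4. Proof of Theorem 1.1.** Join $x^+$ to $x^-$ along their row by a path of length $d\le n/2$. By Lemma 3.2, each edge $\{i,j\}$ of the path satisfies
$$\psi_i\psi_j\ge c\,\psi(x^+)\psi(x^-)\,e^{-(2\nu+\delta)hd}.$$
All terms in (6) are non-negative. Keep only those of the path and apply the Cauchy–Schwarz inequality:
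$$Q(\phi)\ge\frac cd\,e^{-(2\nu+\delta)hd}\,\psi(x^+)\psi(x^-)\Big(\frac{\phi(x^+)}{\psi(x^+)}+\frac{|\phi(x^-)|}{\psi(x^-)}\Big)^2\ge\frac{c\mu^2}{n^3}\,e^{-(2\nu+\delta)hn/2}.$$
Comparison with Lemma 3.1 gives
$$(\nu+\delta/2)\,hn\ge2\pi\rho/h-O(\log(1/h)).$$
Letting $\delta\downarrow0$ and $\rho\uparrow\pi/(2\nu)$, we obtain $\liminf nh^2\ge\pi^2/\nu^2$. This contradicts (7).

Finally, $m=0$ is not a local minimum of $E$, by (5). Only the two points $m\equiv\pm\mu$ remain. ∎

## 4. Diagonal local maxima

We now consider means of the form $m(x)=u_{x_1+x_2}$, and write $G_l(u)$ for the value of $G$ on the $l$-th diagonal.

**4.1. A wall in complex time.** By the implicit function theorem, for small means the equation $G_l(u)=0$ is equivalent to
$$u_{l+1}+u_{l-1}=F(u_l,\,u_{l+1}-u_{l-1}).\tag{9}$$
Here $F$ is holomorphic in a fixed bidisc and continuous in $J$. It is odd in its first variable and even in its second, and $F(\mu,0)=2\mu$.

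Define $\kappa>0$ by $\partial_1F(\mu,0)=2\cosh2\kappa$. By (5), $\kappa\sim h/\sqrt2$, so $\mu/\kappa\to\sqrt{12}$. Put
$$\Phi(t)=\mu\tanh\kappa t,\qquad T=\frac\pi{2\kappa},\qquad\mathcal P=iT+2iT\mathbb Z,\qquad\omega(t)=\kappa+\frac1{\operatorname{dist}(t,\mathcal P)}.$$
We say that a function $u(t)$ solves (9) if the triples $u(t-1),u(t),u(t+1)$ do.

**Lemma 4.1.** *There are $R,C$ such that, for small $h$, equation (9) has a holomorphic solution $u$ on*
$$\mathcal D=\{t:\operatorname{Re}t<6,\ \operatorname{dist}(t,\mathcal P+[0,\infty))>R\}$$
*which is real on the real axis, has period $2iT$, and satisfies $|u-\Phi|+|u'-\Phi'|\le C\omega|\Phi'|$.*

The proof is in Appendix A. By increasing $R$ we may make $\omega$ as small as needed on $\mathcal D$.

**4.2. The splitting function.** The solution $u$ tends to $-\mu$ on the left, and the solution $v(t)=-u(-t)$ tends to $\mu$ on the right. We measure their failure to join.

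Let $|\operatorname{Re}t|\le3$ and $|\operatorname{Im}t|\le T-2R$. Then $u(t)-v(t)=O(\omega|\Phi'|)$, and $v'=\Phi'(t)(1+O(\omega))$ within distance $2$ of $t$. So there is a holomorphic function $\tau(t)=t+O(\omega)$, real for real $t$, with $v(\tau(t))=u(t)$. Define
$$D(t)=u(t+1)-v(\tau(t)+1).$$

Let $|\operatorname{Re}t|\le2$. Subtract equation (9) for $v$ at $\tau(t)$ from equation (9) for $u$ at $t$. Since $\partial_2F=O(\omega)$, this gives
$$D(t)=(1+O(\omega))\big(v(\tau(t)-1)-u(t-1)\big).\tag{10}$$
The last bracket is $v(\tau(t)-1)-v(\tau(t-1))$, while $D(t-1)=v(\tau(t))-v(\tau(t-1)+1)$. Both equal $(\tau(t)-\tau(t-1)-1)\Phi'(t)(1+O(\omega))$. The factors $1+O(\omega)$ come from divided differences and are holomorphic. Hence
$$D(t)=j(t)D(t-1),\qquad j=1+O(\omega)\ \text{holomorphic}.\tag{11}$$

Now look near the pole $iT$, where $\Phi(iT+t)=\mu\coth\kappa t\to\sqrt{12}/t$. By Montel's theorem, every sequence $h\to0$ has a subsequence along which $u(iT+t)\to u_0(t)$ on
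$$\mathcal D_0=\{\operatorname{Re}t<6,\ \operatorname{dist}(t,[0,\infty))>R\}.$$
By periodicity, $u_0$ is real on the negative axis and $v(iT+t)\to-u_0(-t)$. On the half-strip $\Sigma=\{|\operatorname{Re}t|<2,\ \operatorname{Im}t<-2R\}$ we likewise get limits $\tau(iT+t)-iT\to\tau_0(t)$ and $D(iT+t)\to D_0(t)$.

**Proposition 3.** *Let $u_0=\sqrt{12}/t+O(|t|^{-3})$ be a holomorphic solution of (9) on $\mathcal D_0$ for $J=J_c$, real on the negative axis. There is no holomorphic function $\tau_0(t)=t+O(1/|t|)$ on $\Sigma$ such that $u_0(t+l)=-u_0(-\tau_0(t)-l)$ for $l=-1,0,1$.*

The proof is in Appendix B. Together with (10), the proposition shows that $D_0\not\equiv0$.

**Lemma 4.2.** *There is $C_1$ such that $\max_{[-1,0]}|D|\ge e^{-C_1/h}$ for all small $h$.*

*Proof.* Otherwise $h\log\max_{[-1,0]}|D|\to-\infty$ along some sequence. Pass to a subsequence as above. Choose $y_0<-2R$ so that $D_0$ has no zero on $[-1,0]+iy_0$, and put $Y=T+y_0$. For $0\le y\le Y$ consider the continuous function
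$$\Lambda(y)=\int_{-1}^0\log|D(x+iy)|\,dx .$$
For all but finitely many $y$, the segment of integration contains no zero of $D$. By (11), the increment of $\arg D$ along it is then $\arg j(iy)+2\pi k(y)$, with $k(y)\in\mathbb Z$. The Cauchy–Riemann equations give
$$\Lambda'(y)=-\arg j(iy)-2\pi k(y).$$

By (11) and the argument principle, $k(y)-k(Y)$ is the number of zeros of $D$, modulo $1$, between the heights $y$ and $Y$. Thus $k(y)\ge k(Y)$. Both $k(Y)$ and $\Lambda(Y)$ stay bounded, by convergence to $D_0$. Therefore $\Lambda'\le C$ and $\Lambda(0)\ge-C(1+T)$, a contradiction. ∎

**4.3. Construction of barriers.** Choose $t_0\in[-1,0]$ with $|D(t_0)|\ge e^{-C_1/h}$, and set
$$w_l=u(t_0+l)\quad(l\le0),\qquad w_l=v(\tau(t_0)+l)\quad(l\ge0).$$
Then $G_l(w)=0$ for $l\ne0$, and $|G_0(w)|\ge ce^{-C_1/h}$. Replacing $w_l$ by $-w_{-l}$ if necessary, we may assume $G_0(w)>0$. In either case $\Phi(l-2)\le w_l\le\Phi(l+2)$.

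Let $L=DG(w)$, acting on sequences. We construct a sequence $\zeta$ with
$$0\le\zeta_l\le e^{C/h}\quad\text{for all }l,\qquad(L\zeta)_l\ge1\quad\text{for }l\ne0 .$$
Work on each half-line separately. By (5), the constant $h^{-2}$ satisfies the second inequality for $|l|\ge2/h$. Continue it inwards to $l=0$ by solving $(L\zeta)_l=1$. This takes $O(1/h)$ steps, so the values are at most $e^{C/h}$ in modulus.

On each half-line, differentiating $u$ or $v$ gives a positive solution $\chi_l\asymp\Phi'(l)$ of $L\chi=0$. Add multiples of $\chi$, with coefficients at most $e^{C/h}$, to make both halves non-negative and equal at $l=0$. This gives $\zeta$.

Take $\eta=e^{-C_2/h}$ with $C_2$ large and put $\bar w=w+\eta\zeta$. Since $G(\bar w)=G(w)+\eta L\zeta+O(\eta^2\|\zeta\|^2)$, we have
$$G_l(\bar w)\ge\eta/2\quad\text{for all }l,\qquad|\bar w_{l+1}-\bar w_l|\le Ce^{-h|l|}\quad\text{for }|l|\ge3/h .$$

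Represent $l\in\mathbb Z/n\mathbb Z$ with $|l|\le n/2$. Let $l_0=\lfloor n/4\rfloor$ and define
$$m^+_l=\bar w_{|l|-l_0+3},\qquad m^-_l=-\bar w_{l_0+3-|l|}.$$
Then $m^-_l\le\Phi(|l|-l_0-1)<\Phi(|l|-l_0+1)\le m^+_l$. Folding at $l=0$ and at $|l|=\lfloor n/2\rfloor$ changes $G$ by $O(e^{-hn/4})$. Hence, for $n\ge C/h^2$ with $C$ large,
$$G(m^-)<0<G(m^+)\ \text{at every site},\qquad m^+_0<0<m^-_{\lfloor n/2\rfloor}.\tag{12}$$

**4.4. Proof of Theorem 1.2.** Minimize $E$ over all functions on $T_n$, diagonal or not, with $m^-\le m\le m^+$. If a minimizer had $m_i=m_i^+$, then $G_i(m)\ge G_i(m^+)>0$, and lowering $m_i$ would lower $E$. The lower faces are excluded in the same way. So every minimizer is interior. It gives a local maximum of $H$, and by (12) it takes both signs.

The mixed derivatives of $E$ are non-positive, so
$$E(m\vee m')+E(m\wedge m')\le E(m)+E(m').$$
The compact set of minimizers is therefore closed under pointwise maxima and has a largest element $m$. Translation by $(1,-1)$ preserves the problem, so $m$ is diagonal.

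It remains to prove strictness. If the Hessian at $m$ is singular, its kernel is spanned by a positive vector $\psi$. Lyapunov–Schmidt reduction then leaves one analytic equation in one variable. Thus either $m$ is an isolated stationary point, or an arc of stationary points passes through $m$ with tangent $\psi$. On such an arc $E$ is constant, so the arc would contain a minimizer larger than $m$. Hence $m$ is isolated, and the local maximum is strict. (Isolation also follows from [18].) ∎

## Appendix A. Proof of Lemma 4.1

The addition formula for $\tanh$ shows that $\Phi$ solves McMillan's recursion [15]:
$$\Phi(t+1)+\Phi(t-1)=F_0(\Phi(t)),\qquad F_0(u)=\frac{2u(1-\tanh^2\kappa)}{1-u^2\mu^{-2}\tanh^2\kappa}.$$
We have $F_0(\mu)=2\mu$ and $F_0'(\mu)=2\cosh2\kappa$. By parity and the choice of $\kappa$,
$$F(u,d)-F_0(u)=u(u^2-\mu^2)^2F_1(u)+ud^2F_2(u,d).\tag{13}$$
By the maximum principle, $F_1$ and $F_2$ are bounded in a fixed bidisc, uniformly in $h$.

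On $\mathcal D$ we have
$$|\Phi|\le C\omega,\qquad|\Phi^2-\mu^2|\asymp|\Phi'|\le C\omega^2,\qquad|\Phi''|\le C\omega|\Phi'|.$$
For large $R$, bounded shifts of $t$ change $\omega$ and $|\Phi'|$ by bounded factors.

For $t=x+iy$ we have $|\cosh\kappa t|^2=\sinh^2\kappa x+\cos^2\kappa y$. It follows that $\omega\asymp\kappa\cosh(\kappa x)/|\cosh\kappa t|$. It also follows that, for $x\le0$ and $k\ge0$,
$$|\cosh\kappa(t-k)|^2\ge|\cosh\kappa t|^2+\kappa^2k^2\cosh^2\kappa x .$$
Consequently, throughout $\mathcal D$,
$$\omega(t-k)\le C\omega(t),\qquad|\Phi'(t-k)|\le\frac{C|\Phi'(t)|}{(1+k\omega(t))^2}.\tag{14}$$

Write $u=\Phi+\eta$. Equation (9) becomes
$$\eta(t+1)+\eta(t-1)-F_0'(\Phi(t))\eta(t)=\mathcal E(\eta)(t),\tag{15}$$
where $\mathcal E(\eta)$ is the sum of $F_0(\Phi+\eta)-F_0(\Phi)-F_0'(\Phi)\eta$ and the expression (13) with $d=u(t+1)-u(t-1)$. The function $\Phi'$ solves the homogeneous equation and has no zeros. Variation of constants gives a right inverse of the left side of (15):
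$$(\mathcal S\mathcal E)(t)=\Phi'(t)\sum_{k\ge1}\frac1{\Phi'(t-k)\Phi'(t-k+1)}\sum_{l\ge k}\Phi'(t-l)\,\mathcal E(t-l).$$
If $|\mathcal E|\le\omega|\Phi'|^2$ on $\mathcal D-1$, then (14) bounds the inner sum by $C|\Phi'(t-k)|^3$. A second application of (14) gives $|\mathcal S\mathcal E|\le C|\Phi'|^2/\omega$ on $\mathcal D$.

Use the norm $\|\eta\|_*=\sup_{\mathcal D}\omega|\eta|/|\Phi'|^2$ on holomorphic functions. By (13), $|\mathcal E(0)|\le C\omega|\Phi'|^2$, so $\|\mathcal S\mathcal E(0)\|_*\le C_0$ with $C_0$ independent of $R$ and $h$.

On the ball $\|\eta\|_*\le2C_0$ we have $\eta=O(\omega|\Phi'|)$. There the partial derivatives of $\mathcal E$ with respect to $\eta(t)$ and $\eta(t\pm1)$ are $O(\omega^3)$. So $\mathcal S\mathcal E$ has Lipschitz constant $O(\sup\omega)=O(\kappa+1/R)$, and it is a contraction of the ball for large $R$ and small $h$.

The fixed point is real on the real axis and periodic, by uniqueness. Carrying out the construction on a slightly larger domain and applying Cauchy's estimate on unit discs gives the bound on $u'-\Phi'$. ∎

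## Appendix B. Proof of Proposition 3

Throughout this appendix $J=J_c$. If $\tau_0$ existed, there would be a holomorphic curve of orbits converging in both time directions. We show that every orbit on the continuation of this curve avoids a certain quadrant, and then that no such curve can avoid it.

**B.1. Messages.** Put $a(t)=q(u_0(t),u_0(t-1))$ and $b(t)=q(u_0(t),u_0(t+1))$. The identities of Section 2.1 extend to small complex means and give
$$a(t+1)=f(2a(t)+b(t)),\qquad b(t)=f(a(t+1)+2b(t+1)).\tag{16}$$
Since $q(m,m')=(3m'-m)/8$ up to cubic terms,
$$a(t)=\frac{\sqrt3/2}{t-3/2}+O(|t|^{-3}),\qquad b(t)=\frac{\sqrt3/2}{t+3/2}+O(|t|^{-3}).\tag{17}$$
In terms of $A=e^{2a}$, $B=e^{2b}$ and $M(X)=(2X+1)/(X+2)$, the recursion reads
$$A_{l+1}=M(A_l^2B_l),\qquad B_l=M(A_{l+1}B_{l+1}^2).\tag{18}$$
It is invariant under the reversal $(A_l,B_l)\mapsto(1/B_{-l},1/A_{-l})$.

Write $\alpha=\log|A|$ and $\beta=\log|B|$. By (17),
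$$|t-\tfrac32|^2\alpha=\sqrt3(\operatorname{Re}t-\tfrac32)+O(|t|^{-1}),\qquad|t+\tfrac32|^2\beta=\sqrt3(\operatorname{Re}t+\tfrac32)+O(|t|^{-1}).\tag{19}$$
Thus, for large $|t|$, the pair $(\alpha,\beta)$ lies outside the closed quadrant $\alpha\ge0\ge\beta$. This quadrant is invariant under the reversal. Fix a left half-plane $\Pi$ on which $a,b$ are defined and $\alpha,\beta<0$.

**B.2. The Riemann surface.** Let $W$ be the Riemann surface obtained by continuing all the functions $A(t-k),B(t-k)$, $k\ge0$, simultaneously from $\Pi$. Poles and algebraic branch points are allowed. The surface carries the holomorphic function $t$ and the meromorphic functions $A,B$.

Along paths in a half-plane $\operatorname{Re}t<c$, all but finitely many of these functions are single-valued. By (18), the others arise from finitely many rational operations and square roots. So the component $W_c$ of $\{\operatorname{Re}t<c\}$ containing $\Pi$ is a finite branched cover of that half-plane, and $W=\bigcup_cW_c$.

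Shifting the index $k$ defines a holomorphic map $g:W\to W$ with $t\circ g=t-1$. It maps $W_{c+1}$ properly onto $W_c$. Its degree is at most two, since (18) determines $A_{l+1}$ and $B_{l+1}^2$.

**Lemma B.1.** *The map $g$ is proper of degree two. There is a closed coordinate disc $V\subset W$ on which $|A|>1>|B|$.*

*Proof.* Follow the real axis from the left. At first $b'\le a'<0$, by (17) and Cauchy's estimate. As long as $b(t)>-J_c$, recursion (16) continues $a$ and $b$ as real-analytic functions to $t+1$. Since $0<f'\le\frac13$,
$$b'(t)\le a'(t+1)<0,\qquad b'(t+1)\le\tfrac12\big(3b'(t)-a'(t+1)\big)\le b'(t).$$
So the inequalities persist, and $b$ reaches $-J_c$ at some finite $t_1$ with $b'(t_1)<0$.

There $B=\frac12=M(0)$. Hence $B(t+1)^2=M^{-1}(B(t))/A(t+1)$ has a simple zero at $t_1$, and $g$ has a critical point. Thus $g:W_{c+1}\to W_c$ has degree two for large $c$, and $g^{-1}(W_c)=W_{c+1}$. This proves the first claim. The two points of a fibre of $g$ have equal $A$ and opposite $B$.

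Now take $t=1+iy$ with $y$ large, in the domain of (17). In units of $\sqrt3/y^2$, and up to $o(1)$, we have $(\alpha,\beta)=(-\frac12,\frac52)$. Pass to the other point of the fibre, with values $(A,-B)$, and take a preimage of it under $g$.

Since $M(-X)=-M^{-1}(X)$, the logarithmic moduli $\tilde\alpha,\tilde\beta$ at this preimage satisfy
$$\tilde\alpha=2\operatorname{Re}f^{-1}(2a+b)=3(2\alpha+\beta)+O(y^{-3}),\qquad\tilde\alpha+2\tilde\beta=2\operatorname{Re}f(b)=\beta/3+O(y^{-3}).$$
In the same units, $(\tilde\alpha,\tilde\beta)=(\frac92,-\frac{11}6)+o(1)$. A small disc about this point serves as $V$. ∎

Put $V_\infty=\bigcup_{k\ge0}g^{-k}(V)$. Since $\operatorname{Re}t\ge k-C$ on $g^{-k}(V)$, this is a locally finite union of non-degenerate continua.

**Lemma B.2.** *A bounded continuous subharmonic function $P\ge0$ on $W$ which vanishes on $V_\infty$ is identically zero.*

*Proof.* Suppose that $\sup P=1$. Fix a large $c_0$. The set $K=\{p\in\partial W_{c_0}:|\operatorname{Im}t(p)|\le1\}$ is compact. Choose a smoothly bounded, relatively compact domain $O\supset K\cup V$. Let $\chi$ be harmonic in $O\setminus V$, equal to $0$ on $V$ and to $1$ on $\partial O$. Then $\chi\le1-\delta$ on $K$ for some $\delta>0$.

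As $g$ is proper, the maximum principle gives $P\le\chi\circ g^k$ on $g^{-k}(O)$. Also $g^k(\partial W_{c_0+k})\subset\partial W_{c_0}$. Therefore the Borel function
$$\Theta(y)=\sup\{P(p):k\ge0,\ p\in\partial W_{c_0+k},\ \operatorname{Im}t(p)=y\}$$
is at most $1-\delta$ on $[-1,1]$.

Let $c=c_0+k$. The maximum of $P$ over the fibres of $t$ in $W_c$ is a bounded subharmonic function on $\operatorname{Re}t<c$. It is dominated by the Poisson integral of $\Theta$. Evaluating on $\operatorname{Re}t=c-1$ and taking the supremum over $k\ge1$, we get
$$\Theta(y)\le\int_{\mathbb R}\frac{\Theta(y+x)}{\pi(1+x^2)}\,dx .$$
So $\Theta$ is a bounded submartingale along the random walk with Cauchy steps. This walk enters $[-1,1]$ almost surely, by the Chung–Fuchs criterion [4]. Optional stopping gives $\Theta\le1-\delta$ everywhere. Hence $P\le1-\delta$ on every $W_c$, a contradiction. ∎

**B.3. The curve of connecting orbits.** Suppose that $\tau_0$ exists. The closed analytic set
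$$\{(p,p')\in W\times W:A(p)=1/B(p'),\ B(p)=1/A(p')\}$$
has dimension at most one and contains the curve $(t,-\tau_0(t))$. Let $\Omega$ be the normalization of the irreducible component containing this curve. It is a connected Riemann surface, mapped properly into $W\times W$. It is not compact, because $t(p)$ is a non-constant holomorphic function on it.

Each point of $\Omega$ defines an orbit of (18) by
$$(A_{-l},B_{-l})=(A,B)(g^lp),\qquad(A_l,B_l)=(1/B,1/A)(g^lp'),\qquad l\ge0 .$$

**Lemma B.3.** *Neither projection of $\Omega$ meets $V_\infty$.*

*Proof.* Locally uniformly on $\Omega$, the points $g^lp$ and $g^lp'$ lie in $\Pi$ for large $l$. So the points at which some $A_l$ or $B_l$ is $0$ or $\infty$ form a closed discrete set. Its complement $\Omega'$ is connected.

The map $M$ preserves the unit disc, the unit circle and the exterior. Therefore on $\Omega'$
$$\operatorname{sgn}\alpha_{l+1}=\operatorname{sgn}(2\alpha_l+\beta_l),\qquad\operatorname{sgn}\beta_l=\operatorname{sgn}(\alpha_{l+1}+2\beta_{l+1}).$$
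These relations have three consequences.

- If $\alpha_l=\beta_l=0$, the same holds at all later indices. This is impossible, since eventually $g^lp'\in\Pi$.
- If $\alpha_l=0>\beta_l$, then $\alpha_{l-1}>0>\beta_{l-1}$.
- If $\alpha_l>0=\beta_l$, then $\alpha_{l+1}>0>\beta_{l+1}$.

So an orbit meets the closed quadrant $\alpha\ge0\ge\beta$ if and only if it meets the open one. The points of $\Omega'$ with this property form an open set. The set is also closed, because locally only finitely many $l$ can be involved. By (19), it omits $(t,-\tau_0(t))$ for large $|t|$. Hence it is empty.

By continuity, no point of $\Omega$ has $|A_l|>1>|B_l|$ for any $l$. The lemma follows from the choice of $V$. ∎

**B.4. End of the proof.** Exhaust $W$ by smoothly bounded, relatively compact domains $O_k$. Let $P_k$ equal $0$ on $V_\infty$ and $1$ outside $O_k\cup V_\infty$. In $O_k\setminus V_\infty$, let it be the bounded solution of the Dirichlet problem with these values. All boundary points are regular, and $P_k$ is superharmonic on $W\setminus V_\infty$.

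The $P_k$ decrease to a continuous function which vanishes on $V_\infty$ and is harmonic elsewhere. This limit is subharmonic on $W$, so it is zero by Lemma B.2.

By Lemma B.3, the function $P_k(p)+P_k(p')$ is superharmonic on $\Omega$. By properness, it is at least $1$ outside a compact set. Since $\Omega$ is connected and not compact, the minimum principle makes it at least $1$ everywhere. Letting $k\to\infty$ gives $0\ge1$. This contradiction proves Proposition 3. ∎
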